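\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\tX}{\widetilde{\mathbf{X}}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bG}{\mathbf{G}}

\title{\bf Proving FDR Control of the Feature-versus-Group Knockoff Filter via Rounded Exponentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The feature-versus-group (FVG) filter of Gu, Chen and He selects individual features with group knockoffs while controlling the false discovery rate (FDR). Its guarantee depends on a maximal inequality for coin tosses due to Katsevich and Sabatti, whose constant $1.93$ comes from enumerating random-walk paths and evaluating integrals numerically. We give a short, self-contained proof of the guarantee, with the same constant and assumptions, that can be checked by hand. The run lengths of a fair coin are exponential variables rounded down, and the largest running average of exponential variables is easy to bound. Averaging out the rounding errors gives the constant $1+(\pi^2/6-1)/\log 2=1.9304\ldots$, and taking one tie into account brings it below $1.93$.
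\end{abstract}

\section{Introduction}

\subsection{Feature-level Inference with Group Knockoffs}

Knockoff filters \citep{BC15,CFJL18} decide whether a feature matters for a response by comparing it with a synthetic control. When features are strongly correlated, as neighboring genetic variants are, such comparisons have little power. Group knockoffs \citep{DB16} recover power at the price of reporting whole groups.

The FVG filter of \citet{GCH24} uses group knockoffs but reports single features. It arranges the features in rows, each containing at most one member of every group, and gives each row its own threshold and a share of the error budget. The main theorem of that paper, its Theorem~2, says that the filter controls the FDR at level $\alpha$ when the total budget is $\alpha/1.93$.

\subsection{Existing Proofs and Their Limitations}

The thresholds are chosen jointly and the rows are dependent, so the optional stopping argument of \citet{BC15} is not available within a row. \citet{GCH24} instead bound the contribution of each row by a supremum over all thresholds, as was done for the multilayer knockoff filter \citep{KS19} and for Gaussian graphical models \citep{LM21}. This reduction is short. The difficulty lies in showing that the expected supremum is at most $1.93$, which they quote from \citet{KS19}.

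The only earlier proof of this bound that we know is that of \citet[Appendix~B of the arXiv version]{KS19}; \citet[Appendix~E.2]{LM21} adapt it to other offsets in the denominator. It first bounds the probability that a random walk crosses a line of slope $c$ in terms of the positive root $\theta$ of
\[
e^{\theta(1-c)}+e^{-\theta c}=2 .
\]
Integrating this implicitly defined bound gives only $2.1$. To reach $1.93$, one conditions on the first $k_0$ tosses, bounds the remainder of the walk for each of the $2^{k_0}$ possible beginnings, and evaluates the resulting sum of integrals by computer.

\subsection{Our Contribution}

We replace this computation by a comparison between coin tosses and exponential variables. The new proof has no implicit root, no enumeration of paths and no numerical integration. Beyond elementary probability, it uses only Ville's inequality: a nonnegative martingale of mean one ever reaches $1/q$ with probability at most $q$.

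To our knowledge, the comparison and its refinement by a tie are new as a way of obtaining this bound. The ingredients are known. The geometric run lengths of null knockoff signs underlie the negative binomial bound of \citet{JS16}. The independence of the integer and fractional parts of an exponential variable is classical \citep[see][]{ST89}. The exact law of the largest running average of standard exponential variables, with its mean $\pi^2/6$, was found by \citet{CP19}. We need only an upper bound on this law and prove it by the usual exponential martingale of ruin theory, a technique also used by \citet{KS19} and \citet{KR20}. The passage from coin tosses to the FDR follows \citet{GCH24}, with the random-sign argument of \citet{CFJL18}, and is also proved in full.

Section~\ref{sec:method} gives the setting and states the results, and Section~\ref{sec:disc} comments on their scope. The proofs are in Appendices~\ref{app:coin} and~\ref{app:fdr}.

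\section{Methodology}\label{sec:method}

\subsection{Problem Statement}

Let $Y$ be a response and $\bX=(X_1,\ldots,X_p)^{\mathsf T}$ a vector of features, whose indices are partitioned into fixed groups $B_1,\ldots,B_K$. Write $\bX_{-B_k}$ for the features outside $B_k$. For $j\in B_k$, the feature-versus-group and group-versus-group hypotheses are
\[
H_j^{(\mathrm{fg})}:\ X_j\perp Y\mid \bX_{-B_k},
\qquad
H_k^{(\mathrm{gg})}:\ \bX_{B_k}\perp Y\mid \bX_{-B_k}.
\]
We call a feature or a group \emph{null} if its hypothesis is true, and denote the set of null features by $\mathcal H_0$. The error of a rejection set $\mathcal R\subset\{1,\ldots,p\}$ is measured by
\[
\mathrm{FDP}^{(\mathrm{fg})}=\frac{\#(\mathcal R\cap\mathcal H_0)}{1\vee\#\mathcal R},
\qquad
\mathrm{FDR}^{(\mathrm{fg})}=\E\,\mathrm{FDP}^{(\mathrm{fg})}.
\]

\subsection{Feature Statistics Under Group Knockoffs}

The data are $n$ i.i.d.\ copies of $(\bX,\tX,Y)$, where $\tX$ is a vector of knockoffs. From them one computes importance scores $T_j$ and $\widetilde T_j$, and statistics $W_j=w_j(T_j,\widetilde T_j)$ with $w_j$ antisymmetric. Put $\bW=(W_1,\ldots,W_p)$ and $|\bW|=(|W_1|,\ldots,|W_p|)$. To \emph{swap group $k$} is to interchange $\bX_{B_k}$ and $\tX_{B_k}$ in every observation. The assumptions are those of \citet{GCH24}.
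\begin{itemize}
\item[(A1)] \textbf{(Knockoffs)} We have $\tX\perp Y\mid\bX$, and swapping any group preserves the law of $(\bX,\tX)$.
\item[(A2)] \textbf{(Scores)} Swapping group $k$ interchanges $T_j$ and $\widetilde T_j$ for $j\in B_k$ and leaves the other scores unchanged. Hence it negates $\bW_{B_k}$ and fixes the rest of $\bW$.
\item[(A3)] \textbf{(Hypotheses)} Every null feature belongs to a null group.
\end{itemize}
All scores of the form allowed by \citet{GCH24} satisfy (A2). Assumption (A3) is the hypothesis of their Theorem~1, on which their Theorem~2 rests. Remark~\ref{rmk:A3} shows that it cannot be omitted.

\subsection{A Maximal Inequality for Coin Tosses}

The constant in the filter comes from the following inequality of \citet{KS19}.

\begin{thm}\label{thm:coin}
Let $S_m$ be the number of heads in the first $m$ of a sequence of independent fair coin tosses. Then
\[
\E\left[\sup_{m\ge0}\frac{S_m}{1+m-S_m}\right]<1.93 .
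\]
\end{thm}

Our proof is in Appendix~\ref{app:coin}. The supremum is the largest running average of the numbers of heads between successive tails. Adding independent fractional parts turns these numbers into exponential variables. By convexity, doing so raises the expected supremum by at least the mean of one fractional part, which can therefore be subtracted from the bound for exponential variables.

\subsection{FVG Filter}

Order the members of each group by decreasing $|W_j|$, breaking ties without reference to the signs. The \emph{row} $\mathcal C_l$ consists of the $l$-th member of every group that has one. Choose budgets $v_l\ge0$ with $\sum_l v_l=1$, which may be functions of $|\bW|$. Thresholds $t^{(l)}\in(0,\infty]$ define the rejection set
\[
\mathcal R=\bigcup_l\{j\in\mathcal C_l: W_j\ge t^{(l)}\}.
\]
The FVG filter maximizes $\#\mathcal R$ subject to
\begin{equation}\label{eq:constraint}
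\mathrm I\Big(\max_{j\in\mathcal C_l}|W_j|\ge t^{(l)}\Big)\,
\frac{1+\#\{j\in\mathcal C_l:W_j\le -t^{(l)}\}}{1\vee\#\mathcal R}
\le\frac{v_l\,\alpha}{1.93}
\end{equation}
for every nonempty row $\mathcal C_l$.

\begin{thm}\label{thm:fdr}
Assume {\rm(A1)--(A3)} and let $\alpha>0$. Any data-dependent thresholds that satisfy \eqref{eq:constraint} give $\mathrm{FDR}^{(\mathrm{fg})}\le\alpha$. In particular, the FVG filter controls $\mathrm{FDR}^{(\mathrm{fg})}$ at level $\alpha$.
\end{thm}

The last sentence is Theorem~2 of \citet{GCH24}. Appendix~\ref{app:fdr} contains the proof.

\begin{rmk}\label{rmk:A3}
The conclusion fails without {\rm(A3)}. Take $B_k=\{2k-1,2k\}$ and a fixed $K\ge1.93/\alpha$. Let all features and knockoffs be independent standard normal variables, and let $Y=\sum_kX_{2k}$, so that the odd features are null. Score each feature by the absolute sample correlation of $Y$ with the other member of its group, score the knockoffs likewise, and put $W_j=T_j-\widetilde T_j$. Then {\rm(A1)} and {\rm(A2)} hold. As $n\to\infty$, $W_j$ tends to $K^{-1/2}$ for odd $j$ and to $0$ for even $j$. With $v_1=1$, the filter therefore rejects exactly the odd features with probability tending to one, and its FDR tends to one.
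\end{rmk}

\section{Discussions}\label{sec:disc}

We have proved the guarantee of the FVG filter from the definition of group knockoffs without computer assistance. Appendix~\ref{app:coin} concerns only coin tosses, so it also replaces the computation behind the factor $1.93$ in \citet{KS19} and \citet{LM21}. We have not tried to optimize the constant. The argument does not settle whether the FVG filter remains valid when the factor is dropped, as it is in the experiments of \citet{GCH24}, and it does not address their variant with multiple knockoffs.

\appendix

\section{Proof of Theorem \ref{thm:coin}}\label{app:coin}

Put $\lambda=\log2$. A bar denotes a running average, as in $\bar G_r=(G_1+\cdots+G_r)/r$.

\begin{itemize}
\item[$\star$] \textbf{(Coins from exponentials)}
Let $\xi_1,\xi_2,\ldots$ be i.i.d.\ with $\Pr(\xi_i>x)=2^{-x}$ for $x\ge0$. Split $\xi_i=G_i+U_i$ into its integer and fractional parts. For $g=0,1,\ldots$ and $0\le u\le1$,
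\[
\Pr(G_i=g,\ U_i\le u)=2^{-g}-2^{-g-u}=2^{-g-1}F(u),
\qquad F(u)=2-2^{1-u}.
\]
Thus $\Pr(G_i=g)=2^{-g-1}$, and the $U_i$ are independent of $\bG=(G_1,G_2,\ldots)$, with distribution function $F$ and mean $\mu=\E\xi_1-\E G_1=1/\lambda-1$.

The sequence made of $G_1$ heads, a tail, $G_2$ heads, a tail, and so on, is a sequence of independent fair tosses. While it shows exactly $r-1$ tails, its number of heads rises to $G_1+\cdots+G_r$. The supremum in the theorem is therefore
\[
M=\sup_{r\ge1}\bar G_r,
\qquad\text{and we compare it with}\qquad
A=\sup_{r\ge1}\bar\xi_r\ \ge M.
\]

\item[$\star$] \textbf{(The exponential maximum)}
Let $N$ be the Poisson process of rate $\lambda$ with interarrival times $\xi_i$. Fix $q\in(0,1)$ and put
\[
a=a(q)=\frac{\log(1/q)}{\lambda(1-q)},
\qquad\text{so that}\qquad
\E\,q^{N(a)}=e^{-\lambda a(1-q)}=q .
\]
Then $q^{N(ra)-r}$, $r=0,1,\ldots$, is a nonnegative martingale of mean one. If $\bar\xi_r>a$, then $N(ra)\le r-1$, and the martingale is at least $1/q$ at time $r$. By Ville's inequality, $\Pr\{A>a(q)\}\le q$; that is, the $(1-q)$-quantile of $A$ is at most $a(q)$. Integrating over $q$, and noting also that $a(1/2)=2$, we get
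\begin{equation}\label{eq:exp}
\E A\le\frac1\lambda\int_0^1\frac{\log(1/q)}{1-q}\,dq=\frac{\pi^2}{6\lambda},
\qquad
\Pr(M\le2)\ge\Pr(A\le2)\ge\frac12 .
\end{equation}

\item[$\star$] \textbf{(Removing the fractional parts)}
For every $r$ we have $\E(A\mid\bG)\ge\E(\bar\xi_r\mid\bG)=\bar G_r+\mu$. Hence
\begin{equation}\label{eq:jensen}
\E(A\mid\bG)\ge M+\mu .
\end{equation}
With \eqref{eq:exp}, this already gives $\E M\le\pi^2/(6\lambda)-\mu=1.9304\ldots$.

\item[$\star$] \textbf{(One tie)}
Inequality \eqref{eq:jensen} has slack when two averages tie for the maximum. Let $D$ be the event that $G_1=G_2=2$ and all running averages of $G_3,G_4,\ldots$ are at most $2$. By \eqref{eq:exp},
\[
\Pr(D)=8^{-2}\Pr(M\le2)\ge1/128 .
\]
On $D$ we have $M=2$ and $A\ge\max(\bar\xi_1,\bar\xi_2)=M+U_1+\tfrac12(U_2-U_1)^+$. Since $D$ is determined by $\bG$, we may add $\tfrac12\delta\,\mathrm I(D)$ to the right side of \eqref{eq:jensen}, where
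\[
\delta=\E(U_2-U_1)^+=\int_0^1F(u)\{1-F(u)\}\,du=\frac3{2\lambda}-2 .
\]
Taking expectations gives
\[
\E M\le\frac{\pi^2}{6\lambda}-\mu-\frac{\delta}{256}
=\frac{129}{128}+\frac{\pi^2/6-515/512}{\log2}.
\]
As $\pi^2/6<1.645$ and $\log2>0.6931$, the right side is less than $1.00782+0.92215<1.93$. \qed
\end{itemize}

\section{Proof of Theorem \ref{thm:fdr}}\label{app:fdr}

\begin{itemize}
\item[$\star$] \textbf{(Reduction to rows)}
Define
\[
V_l^{\pm}(t)=\#\{j\in\mathcal C_l\cap\mathcal H_0:\pm W_j\ge t\},
\qquad
Q_l(\bW)=\sup_{t>0}\frac{V_l^+(t)}{1+V_l^-(t)} .
\]
If row $l$ contains a rejection, the indicator in \eqref{eq:constraint} equals one, so
\[
\frac{V_l^+(t^{(l)})}{1\vee\#\mathcal R}
\le Q_l(\bW)\,\frac{1+V_l^-(t^{(l)})}{1\vee\#\mathcal R}
\le\frac{\alpha}{1.93}\,v_l\,Q_l(\bW).
\]
The other rows contribute no false discoveries. Therefore
\begin{equation}\label{eq:fdp}
\mathrm{FDP}^{(\mathrm{fg})}\le\frac{\alpha}{1.93}\sum_lv_l\,Q_l(\bW).
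\end{equation}

\item[$\star$] \textbf{(Random signs)}
Let group $k$ be null. Since $\tX\perp Y\mid\bX$, the conditional law of $Y$ given $(\bX,\tX)$ depends only on $\bX_{-B_k}$. Swapping group $k$ fixes $\bX_{-B_k}$ and preserves the law of $(\bX,\tX)$, so it preserves the law of the data. By (A2), negating $\bW_{B_k}$ preserves the law of $\bW$. Consequently $\bW$ has the same law as the vector $\bW^*$ obtained by multiplying the block of each null group by its own fair sign, these signs being independent of one another and of $\bW$.

Condition on $\bW$. As $|\bW^*|=|\bW|$, the two vectors have the same rows and budgets. The null features in row $l$ lie in distinct groups, all of which are null by (A3). Those with $W_j\ne0$ thus have independent fair signs in $\bW^*$. List them by decreasing $|W_j|$, breaking ties by index, and read positive signs as heads. Every threshold $t>0$ selects an initial segment of this list, so Theorem~\ref{thm:coin} gives $\E\{Q_l(\bW^*)\mid\bW\}\le1.93$. By \eqref{eq:fdp},
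\[
\mathrm{FDR}^{(\mathrm{fg})}
\le\frac{\alpha}{1.93}\,\E\sum_lv_l\,Q_l(\bW)
=\frac{\alpha}{1.93}\,\E\sum_lv_l\,Q_l(\bW^*)
\le\alpha\,\E\sum_lv_l=\alpha ,
\]
which completes the proof. \qed
\end{itemize}

\end{document}
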